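# Deflation with Alternating Projections Can Be Unstable in Every Extraction Order for Column-Wise Orthogonal Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CAPD algorithm of da Silva, Comon and de Almeida computes a column-wise orthogonal CP decomposition one term at a time. We study how far its guarantees for exact data extend to perturbed data. We consider real rank-$R$ tensors with unit-norm terms, truncate each residual to its known rank, and measure errors to first order. Let $\kappa$ be the condition number associated with non-tangentiality. Extracting every term from the undeflated data amplifies a perturbation by at most $3\kappa$, whereas CAPD amplifies it by at most $(4\kappa)^R$. We show that the exponent $R$ is nearly optimal, however the terms are ordered. For infinitely many $R$, and every $k$ that is large enough in terms of $R$, there is a uniquely decomposable tensor with $\kappa\le k$ on which every extraction order has amplification at least $k^{R/(\log R)^{19}}$. For one prescribed order and even $R\ge6$, an explicit tensor with $\kappa\le72$ has amplification at least $2^{R/2-2}$.

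*Keywords:* alternating projection, deflation, column-wise orthogonal tensor, error propagation, lower bound, CP decomposition.

## 1. Introduction

The method of alternating projections looks for a common point of two sets $\mathcal M$ and $\mathcal N$ by iterating

$$\mathbf x^{(i+1)}=\pi_{\mathcal M}\pi_{\mathcal N}(\mathbf x^{(i)}),\qquad i=0,1,\dots \tag{1}$$

For smooth manifolds, it converges linearly near a transversal intersection point [2], and more generally near a non-tangential one [3].

In [1], this method is applied to CP decompositions with one semi-unitary factor matrix. The resulting algorithm, CAPD, finds a rank-1 point in the row space of an unfolding, subtracts the corresponding term, and repeats. Orthogonality makes each subtraction exact when the data are exact and the decomposition is unique. The effect of a perturbation on the successive subtractions is not studied there.

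For nearly orthogonally decomposable symmetric tensors, it is known that deflation errors do not accumulate [5, 6, 7]. The subspace power method [8] and its extension [9] are closer to CAPD, since they also search a subspace and then deflate. The error analysis in [10] assumes incoherent components, and treats a modified algorithm that recomputes each estimate on the undeflated subspace. For matrices, [11] gives upper bounds on the propagated error that grow at least exponentially with the number of deflations.

The closest negative result that we know is [12], which shows that pencil-based CP algorithms are forward unstable. There, the loss comes from a single projection onto a matrix pencil. We know of no earlier lower bound for the accumulation of errors in CAPD.

An unfavourable sequence of subtractions would not settle this question. CAPD extracts the terms in an order determined by random starting points, and a pivoting rule could replace that order with a better one. We therefore look for a tensor on which all $R!$ orders fail.

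Our results concern real tensors with unit-norm terms, residuals truncated to the known rank, and first-order errors. With the condition number $\kappa$ of Section 2, they are as follows.

- The amplification is at most $3\kappa$ without deflation and at most $(4\kappa)^R$ with it (Proposition 4.2).
- For infinitely many $R$ and all $k\ge k_0(R)$, some tensor with $\kappa\le k$ has amplification at least $k^{R/(\log R)^{19}}$ in **every** order. A random perturbation achieves this for all orders at once, with high probability (Theorem 4.8).
- For even $R\ge6$ and all $k\ge36$, an explicit tensor with $\kappa\le k$ has amplification at least $(k/36)^{R/2-2}$ in one order (Theorem 5.1).

Thus the worst-case exponent of $\kappa$ is $\Theta(R)$, and choosing the best order for each tensor leaves it at $R^{1-o(1)}$ along an infinite sequence of ranks. In particular, no ordering rule gives a bound of the form $f(R)\kappa^{\operatorname{polylog}R}$, the relaxed kind of stability considered in [13]. All our examples have two factor matrices of full column rank.

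Section 2 introduces the condition number, and Section 3 defines the algorithm on perturbed data. Section 4 proves the upper bounds and the lower bound for every order. Section 5 presents the explicit example, and Section 6 concludes.

*Notation:* Vectors, matrices and tensors are written in boldface lowercase, boldface capital and calligraphic letters. The symbols $\odot$, $\boxtimes$ and $\otimes$ stand for the Khatri-Rao, Kronecker and tensor products, and $^+$ for the pseudo-inverse. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_{\min}(\mathbf Y)=\min_{\|\boldsymbol\alpha\|=1}\|\mathbf Y\boldsymbol\alpha\|$. All quantities are real.

## 2. Column-wise orthogonal tensor decomposition

Let $\mathcal T=\sum_{r=1}^R\mathbf a_r\otimes\mathbf b_r\otimes\mathbf c_r\in\mathbb R^{I\times J\times K}$, with $R\ge2$ and $\mathbf A^{\mathsf T}\mathbf A=\mathbf I$. We refer to [4] for the theory of this decomposition. Its mode-1 unfolding is

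$$\mathbf T=\mathbf A\mathbf X^{\mathsf T},\qquad \mathbf X=\mathbf C\odot\mathbf B,\qquad \mathbf x_r=\mathbf c_r\boxtimes\mathbf b_r .$$

We assume $\|\mathbf b_r\|=\|\mathbf c_r\|=1$, in line with the normalization in the proof of [1, Theorem 4.3]. When we describe a tensor by unnormalized vectors $\mathbf b_r,\mathbf c_r$, we mean the tensor obtained by normalizing them and taking $\mathbf A=\mathbf I$.

Let $\mathcal N$ be the manifold of unit vectors of the form $\mathbf c\boxtimes\mathbf b$. The matrix

$$\mathbf P_r=(\mathbf I-\mathbf c_r\mathbf c_r^{\mathsf T})\boxtimes(\mathbf I-\mathbf b_r\mathbf b_r^{\mathsf T})$$

is the orthogonal projector whose kernel is spanned by $\mathbf x_r$ and the tangent space $T_{\mathcal N}(\mathbf x_r)$. Writing $\mathbf X_{-r}$ for $\mathbf X$ without its $r$-th column, define

$$\sigma=\min_r\sigma_{\min}(\mathbf P_r\mathbf X_{-r}),\qquad \kappa=\|\mathbf X\|_2/\sigma .$$

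We always assume that $\kappa$ is finite. This says that the $\mathbf x_r$ are independent and that their span meets each $T_{\mathcal N}(\mathbf x_r)$ only at zero, so that every $\mathbf x_r$ is a non-tangential point. Note that $1\le1/\sigma\le\kappa$.

**Lemma 2.1.** *We have $\sigma_{\min}(\mathbf X)\ge1/(\sqrt2\kappa)$. Moreover, suppose that $\mathbf C$ has full column rank and that the angle between any two columns of $\mathbf B$ has sine at least $\varsigma>0$. Then the CP decomposition of $\mathcal T$ is essentially unique, and*

$$\kappa\le\frac{\|\mathbf C\|_2}{\varsigma\,\sigma_{\min}(\mathbf C)}.$$

*Proof.* A unit vector $\boldsymbol\alpha$ has a coordinate with $\alpha_r^2\le1/2$. Hence $\|\mathbf X\boldsymbol\alpha\|\ge\|\mathbf P_r\mathbf X\boldsymbol\alpha\|\ge\sigma/\sqrt2$.

Under the additional assumptions, the Kruskal ranks of the three factors sum to at least $2R+2$, which gives uniqueness [14].

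For positive semidefinite $\mathbf Y$ and $\mathbf Z$, the eigenvalues of their entrywise product lie between $\lambda_{\min}(\mathbf Y)\min_iZ_{ii}$ and $\lambda_{\max}(\mathbf Y)\max_iZ_{ii}$ [15, Chapter 5]. This gives $\|\mathbf X\|_2\le\|\mathbf C\|_2$. The Gram matrix of $\mathbf P_r\mathbf X_{-r}$ is the entrywise product of a Schur complement of $\mathbf C^{\mathsf T}\mathbf C$ and a Gram matrix whose diagonal entries are at least $\varsigma^2$. Therefore $\sigma\ge\varsigma\,\sigma_{\min}(\mathbf C)$. ∎

## 3. Combined deflation and alternating projections on perturbed data

**Algorithm 1 (CAPD with known rank).** Set $\mathbf S_1=\mathbf T+\mathbf E$. For $r=1,\dots,R$:

1. Let $\bar{\mathbf S}_r$ be the best rank-$(R-r+1)$ approximation of $\mathbf S_r$, and let $\mathcal M_r$ be its row space.
2. Run (1) on $\mathcal M_r$ and $\mathcal N$ to its limit $\tilde{\mathbf x}_r$. Put $\hat{\mathbf x}_r=\pi_{\mathcal N}(\tilde{\mathbf x}_r)$, so that $\tilde{\mathbf x}_r=\pi_{\mathcal M_r}(\hat{\mathbf x}_r)$.
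3. Put $\hat{\mathbf a}_r=(\bar{\mathbf S}_r^{\mathsf T})^+\tilde{\mathbf x}_r$, and output $\mathbf Z_r=\hat{\mathbf a}_r\hat{\mathbf x}_r^{\mathsf T}$.
4. Set $\mathbf S_{r+1}=\bar{\mathbf S}_r-\mathbf Z_r$.

**Remark 1.** For $\mathbf E=\mathbf 0$, the truncation changes nothing and this is the algorithm of [1], with the last term treated like the others. For $\mathbf E\neq\mathbf 0$, a truncation is needed, since otherwise $\mathcal M_r$ generally has the wrong dimension.

Suppose that $\mathcal M$ is spanned by some of the $\mathbf x_s$, including $\mathbf x_r$. The derivative of $\pi_{\mathcal N}\pi_{\mathcal M}$ at $\mathbf x_r$, along $\mathcal N$, is the compression of $\pi_{\mathcal M}$ to $T_{\mathcal N}(\mathbf x_r)$. It has norm less than one. Hence, for every subspace of the same dimension close to $\mathcal M$, there is a unique fixed point near $\mathbf x_r$. This point attracts nearby iterates and depends smoothly on the subspace.

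Let $\tau$ be a permutation of $\{1,\dots,R\}$. A run *has order $\tau$* if its $r$-th stage converges to the fixed point near $\pm\mathbf x_{\tau(r)}$, for each $r$. The output of such a run is a smooth function of $\mathbf E$ near zero, and it is exact at $\mathbf E=\mathbf 0$.

**Definition 3.1.** Let $\Lambda_\tau$ be the derivative at zero of the map $\mathbf E\mapsto(\mathbf Z_1,\dots,\mathbf Z_R)$ for runs of order $\tau$. The *amplification* is

$$\Gamma(\mathcal T,\tau)=\max_{\|\mathbf E\|=1}\|\Lambda_\tau\mathbf E\|.$$

We define $\Gamma_0(\mathcal T)$ in the same way for the undeflated method, in which each of the $R$ terms is obtained by applying Steps 1–3 to $\mathbf S_1$.

**Remark 2.** This definition grants the algorithm perfect inner iterations. Every stage finds a correct term, and there are no stopping or rounding errors. The undeflated method is essentially the all-at-once method of [1, Section 5.3], with starting points that lead to distinct terms.

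## 4. Stability study

We first linearize one stage. A dot denotes the derivative in the direction of the perturbation.

**Lemma 4.1.** *Let $\mathbf S$ be the sum of the terms $\mathbf a_s\mathbf x_s^{\mathsf T}$ over a set of indices containing $r$, and let $\boldsymbol\Pi$ project onto its column space. Perturb $\mathbf S$ in a direction $\boldsymbol\Delta$, and extract term $r$ by Steps 1–3. Put $\mathbf h=\boldsymbol\Delta^{\mathsf T}\mathbf a_r$. The numbers $\omega_s=\langle\mathbf a_s,\dot{\hat{\mathbf a}}\rangle$, for the indices $s\ne r$ of the set, are the unique minimizers of*

$$\Big\|\mathbf P_r\Big(\mathbf h+\sum_{s\ne r}\omega_s\mathbf x_s\Big)\Big\| .$$

*Moreover,*

$$\|\dot{\mathbf Z}\|^2\le5\kappa^2\|\mathbf h\|^2+\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\Delta\mathbf S^+\mathbf a_r\|^2\le5\kappa^2\|\boldsymbol\Delta\|^2. \tag{2}$$

*Proof.* The derivative of the truncation is

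$$\dot{\bar{\mathbf S}}=\boldsymbol\Delta-(\mathbf I-\boldsymbol\Pi)\boldsymbol\Delta(\mathbf I-\mathbf S^+\mathbf S). \tag{3}$$

Put $\mathbf y=\mathbf h+\sum_{s\ne r}\omega_s\mathbf x_s$ and $\alpha=\langle\mathbf a_r,\dot{\hat{\mathbf a}}\rangle$. Differentiating $\tilde{\mathbf x}=\bar{\mathbf S}^{\mathsf T}\hat{\mathbf a}$ gives $\dot{\tilde{\mathbf x}}=\mathbf y+\alpha\mathbf x_r$.

The vector $\tilde{\mathbf x}-\hat{\mathbf x}$ is orthogonal to the row space of $\bar{\mathbf S}$ and to $T_{\mathcal N}(\hat{\mathbf x})$. It vanishes when there is no perturbation. Its derivative is thus orthogonal to $T_{\mathcal N}(\mathbf x_r)$ and to every $\mathbf x_s$ in the set, and in particular lies in the range of $\mathbf P_r$. Since $\dot{\hat{\mathbf x}}\in T_{\mathcal N}(\mathbf x_r)$, we obtain

$$\dot{\tilde{\mathbf x}}-\dot{\hat{\mathbf x}}=\mathbf P_r\mathbf y .$$

Hence $\mathbf P_r\mathbf y$ is orthogonal to these $\mathbf x_s$. These are the normal equations of the stated problem, whose solution is unique because $\sigma>0$.

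It follows that $\|\boldsymbol\omega\|\le\|\mathbf h\|/\sigma\le\kappa\|\mathbf h\|$ and $\|\mathbf y\|\le2\kappa\|\mathbf h\|$. Also $\dot{\hat{\mathbf x}}-\alpha\mathbf x_r=(\mathbf I-\mathbf P_r)\mathbf y$, so $\|\dot{\hat{\mathbf x}}\|^2+\alpha^2\le\|\mathbf y\|^2$. Differentiating $\hat{\mathbf a}=\bar{\mathbf S}\bar{\mathbf S}^+\hat{\mathbf a}$ gives

$$(\mathbf I-\boldsymbol\Pi)\dot{\hat{\mathbf a}}=(\mathbf I-\boldsymbol\Pi)\boldsymbol\Delta\mathbf S^+\mathbf a_r .$$

As $\|\dot{\mathbf Z}\|^2=\|\dot{\hat{\mathbf a}}\|^2+\|\dot{\hat{\mathbf x}}\|^2$, the first inequality in (2) follows. The second follows from $\|\mathbf S^+\|_2\le\sqrt2\kappa$. ∎

**Proposition 4.2.** *We have $\Gamma_0(\mathcal T)\le3\kappa$, and $\Gamma(\mathcal T,\tau)\le(4\kappa)^R$ for every order $\tau$.*

*Proof.* Take $\mathbf S=\mathbf T$ in the first inequality of (2), and sum over $r$. The sum is at most

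$$5\kappa^2\|\mathbf A^{\mathsf T}\mathbf E\|^2+2\kappa^2\|(\mathbf I-\mathbf A\mathbf A^{\mathsf T})\mathbf E\|^2\le5\kappa^2\|\mathbf E\|^2 .$$

For CAPD, (2) and (3) give $\|\dot{\mathbf Z}_r\|\le3\kappa\|\dot{\mathbf S}_r\|$ and $\|\dot{\mathbf S}_{r+1}\|\le(1+3\kappa)\|\dot{\mathbf S}_r\|$. Thus $\sum_r\|\dot{\mathbf Z}_r\|\le(1+3\kappa)^R\|\mathbf E\|$. ∎

The lower bounds come from the following recursion. It allows unnormalized vectors $\mathbf x_r=\mathbf c_r\boxtimes\mathbf b_r$, with $\mathbf P_r$ defined from their directions.

**Lemma 4.3.** *Number the terms in their order of extraction, put $\lambda_r=\|\mathbf x_r\|$, and fix $p<q$. Define a skew-symmetric array $(\omega_{rs})$ as follows. For $r\le p$ and $s>r$, set $\omega_{rs}=0$, except that $\omega_{pq}=1$. For $t=p+1,\dots,R-1$, choose $(\omega_{tu})_{u>t}$ to minimize*

$$\Big\|\mathbf P_t\sum_{s\ne t}\omega_{ts}\mathbf x_s\Big\|^2, \tag{4}$$

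*where $\omega_{ts}=-\omega_{st}$ is already known for $s<t$. Then, for all $r<s$,*

$$\Gamma(\mathcal T,\tau)\ge\frac{\lambda_r\lambda_s}{\lambda_p\lambda_q}\,|\omega_{rs}| .$$

*Proof.* Replacing $\mathbf x_s$ by $\mathbf x_s/\lambda_s$ and $\omega_{rs}$ by $\lambda_r\lambda_s\omega_{rs}/(\lambda_p\lambda_q)$ preserves the recursion. So we may assume that all $\lambda_r=1$.

Take $\mathbf E=-\mathbf a_p\mathbf x_q^{\mathsf T}$, which has norm one, and put $\omega_{rs}=\langle\mathbf a_s,\dot{\hat{\mathbf a}}_r\rangle$ for $r<s$. By (3) and Step 4,

$$\dot{\mathbf S}_{r+1}^{\mathsf T}\mathbf a_t=\dot{\mathbf S}_r^{\mathsf T}\mathbf a_t-\omega_{rt}\mathbf x_r\qquad(t>r).$$

Hence $\dot{\mathbf S}_t^{\mathsf T}\mathbf a_t=\mathbf E^{\mathsf T}\mathbf a_t+\sum_{s<t}\omega_{ts}\mathbf x_s$. Lemma 4.1 now gives the stated initial values and (4). Finally, $\omega_{rs}=\langle\dot{\mathbf Z}_r,\mathbf a_s\mathbf x_r^{\mathsf T}\rangle$. ∎

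Write the solution of (4) as $\omega_{tu}=\sum_{r<t}(\mathbf L_t)_{ur}\,\omega_{tr}$. For $p<r<s$, expanding the recursion gives

$$\omega_{rs}=\sum\ \prod_{j=1}^{i}(-\mathbf L_{r_j})_{r_{j+1}r_{j-1}}, \tag{5}$$

where the sum runs over increasing sequences $r_0<\dots<r_{i+1}$ with $(r_0,r_1)=(p,q)$ and $(r_i,r_{i+1})=(r,s)$. We shall arrange that every order contains a long sequence with large factors, and that the other sequences do not cancel its contribution.

### 4.1. A configuration with long chains in every order

We partition the $R=nm$ indices into $n$ groups of size $m$. The group containing $t$ is denoted by $\gamma(t)$. The union bound below follows the argument for random tournaments in [16]. The use of unshared coordinates to obtain independence is borrowed from hashing [17].

**Lemma 4.4.** *For every large $n$, there are integers $N=O(\log^2n)$, $d=O(\log^5n)$ and $m=O(\log^{16}n)$, and vectors $\mathbf u_\gamma\in\{\pm1\}^d$ and $\boldsymbol\xi_t\in\mathbf u_{\gamma(t)}^\perp$, with the following properties.*

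*(i) The vectors $\boldsymbol\xi_t$ of a group $\gamma$ span $\mathbf u_\gamma^\perp$, even after any $d$ of them are deleted.*

*(ii) Write $r\to t$ when $\langle\boldsymbol\xi_r,\mathbf u_{\gamma(t)}\rangle=0$ and $\langle\boldsymbol\xi_t,\mathbf u_{\gamma(r)}\rangle\ne0$. Every sequence $t_1,\dots,t_N$ of indices from distinct groups has $t_i\to t_j$ for some $i<j$.*

*Proof.* Let $C$ be a large absolute integer, and put

$$h=\lceil12\log_2n\rceil,\quad D=2h^2,\quad N=4Ch^2,\quad d=100Nh^3,\quad m=(d^2-1)\lceil3d\ln n\rceil .$$

Choose the $\mathbf u_\gamma$ independently and uniformly. For each $t$, make $D$ independent uniform draws $j_{t1},\dots,j_{tD}$ from $\{1,\dots,d\}$, and set

$$\boldsymbol\xi_t=\sum_{a=1}^D(-1)^a\,u_{\gamma(t)}(j_{ta})\,\mathbf e_{j_{ta}} .$$

Since $D$ is even, $\boldsymbol\xi_t\perp\mathbf u_{\gamma(t)}$.

For (i), fix $\mathbf u_\gamma$ and a proper subspace of $\mathbf u_\gamma^\perp$. Take a linear form $\phi$ that vanishes on this subspace but not on $\mathbf u_\gamma^\perp$. The numbers $u_\gamma(j)\phi(\mathbf e_j)$ are not all equal. Conditioning on all draws but one shows that a new vector $\boldsymbol\xi_t$ leaves the subspace with probability at least $1/d$.

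A batch of $(d-1)\lceil3d\ln n\rceil$ vectors therefore fails to span $\mathbf u_\gamma^\perp$ with probability at most $dn^{-3}$. Each group consists of $d+1$ batches. With probability $1-o(1)$, all batches in all groups span, which implies (i).

For (ii), fix a sequence and consider its $ND$ draws. Call a draw *shared* if another of these draws has the same value. Call an index *good* if at most $h$ of its draws are shared. If fewer than $N/2$ indices are good, then at least $M=Nh/4$ draws repeat an earlier value. This has probability at most

$$\binom{ND}{M}\Big(\frac{ND}{d}\Big)^M\le\Big(\frac{16e}{100}\Big)^M\le2^{-M}.$$

Otherwise, select $N/2$ good indices. Condition on all draws. Condition also on all signs, except the $u_{\gamma(t)}(j)$ for which $t$ is selected and $j$ is an unshared draw of another selected index. This determines $\boldsymbol\xi_r$ for every selected $r$.

For distinct selected $r$ and $t$, the number $\langle\boldsymbol\xi_r,\mathbf u_{\gamma(t)}\rangle$ is now a sum of between $D-h$ and $D$ independent uniform signs, plus a fixed integer of absolute value at most $h$. It is always even. By Stirling's formula, it vanishes with probability at least $c/h$, for an absolute constant $c>0$. It vanishes with probability at most $1/2$.

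Different ordered pairs $(r,t)$ involve disjoint sets of unconditioned signs. Hence the events $t_i\to t_j$, for selected indices with $i<j$, are independent, and each has probability at least $c/(2h)$. If $C$ is large enough, the probability that none occurs is at most

$$\Big(1-\frac c{2h}\Big)^{\binom{N/2}{2}}\le2^{-M}.$$

For large $n$, there are at most $(nm)^N\le n^{2N}$ sequences, whereas $2^{-M}\le n^{-3N}$. So (ii) also holds with probability $1-o(1)$. ∎

Fix such a configuration, and let $J=m+1$. Define

$$\mathbf b_t=(\boldsymbol\xi_t,\boldsymbol\zeta_t)\in\mathbb R^J,\qquad \mathcal H_\gamma=(\mathbf u_\gamma,\mathbf 0)^\perp,$$

where the $\boldsymbol\zeta_t\in\mathbb R^{m-d+1}$ are generic. Thus $r\to t$ means that $\mathbf b_r\in\mathcal H_{\gamma(t)}$ and $\mathbf b_t\notin\mathcal H_{\gamma(r)}$. Let $\mathbf Q_t$ be the orthogonal projector onto $\mathbf b_t^\perp$.

**Lemma 4.5.** *The following hold for generic $\boldsymbol\zeta_t$.*

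*(i) No two $\mathbf b_t$ are parallel, and the $\mathbf b_s$ with $s\in\gamma$ form a basis of $\mathcal H_\gamma$.*

*(ii) If $t\notin\gamma$ and $\mathbf b_t\in\mathcal H_\gamma$, all coefficients in $\mathbf b_t=\sum_{s\in\gamma}\nu_s(t)\mathbf b_s$ are nonzero. For fixed $\gamma$, the linear forms*

$$q_{t\gamma}(\boldsymbol\mu)=\sum_{s\in\gamma}\mu_s\,\nu_s(t)^2\,\|\mathbf Q_t\mathbf b_s\|^2$$

*associated with distinct such $t$ are not proportional.*

*(iii) Suppose that $\mathbf b_t\in\mathcal H_{\gamma'}\setminus\mathcal H_\gamma$, $r\in\gamma$ and $F\subseteq\gamma\setminus\{r\}$. Let $\mathbf w$ be the component of $\mathbf b_r$ orthogonal to $\mathbf b_t$ and to all $\mathbf b_s$ with $s\in F$. Then $\mathbf w$ is not orthogonal to $\mathcal H_{\gamma'}$.*

*Proof.* Generically, any $m-d+1$ of the $\boldsymbol\zeta_t$ are independent, so no two $\mathbf b_t$ are parallel. The $\boldsymbol\xi_s$ of a group have rank $d-1$. Adding $m-d+1$ generic coordinates raises this rank to $m=\dim\mathcal H_\gamma$. This proves (i).

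For (ii), fix the vectors of $\gamma$ and vary $\boldsymbol\zeta_t$. Then $\boldsymbol\nu(t)$ ranges over all solutions of $\sum_{s\in\gamma}\nu_s\boldsymbol\xi_s=\boldsymbol\xi_t$. By Lemma 4.4(i), any three of its coordinates can be prescribed. In particular, no coordinate vanishes identically.

Prescribing the values $0,1,1$ gives a nonzero form $q_{t\gamma}$ with a zero coefficient. It is not proportional to the form of another index $t'$ with generic $\boldsymbol\zeta_{t'}$, since that form has positive coefficients. Non-proportionality is the nonvanishing of a rational function of the $\boldsymbol\zeta$'s, so it holds generically.

For (iii), we have $\mathbf w\ne\mathbf 0$, because $\mathbf b_t$ and the vectors of $\gamma$ form a basis of $\mathbb R^J$. Suppose that $\mathbf w$ is a multiple of $(\mathbf u_{\gamma'},\mathbf 0)$. Then $\boldsymbol\zeta_r$, $\boldsymbol\zeta_t$ and the $\boldsymbol\zeta_s$ with $s\in F$ are dependent, so $|F|\ge m-d$. The $\boldsymbol\xi_s$ with $s\in F$ therefore span $\mathbf u_\gamma^\perp$. They are also orthogonal to $\mathbf u_{\gamma'}$. This gives $\mathcal H_\gamma=\mathcal H_{\gamma'}$, a contradiction. ∎

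### 4.2. Amplification under every order

Let $K=n+R$, and let the vectors $\mathbf f_\gamma$ and $\mathbf g_t$ form an orthonormal basis of $\mathbb R^K$. Define

$$\mathbf c_t=\mathbf f_{\gamma(t)}+\varepsilon\Big(\sqrt{\mu_t}\,\mathbf g_t+\rho\sum_\gamma\theta_{t\gamma}\mathbf f_\gamma\Big). \tag{6}$$

Here $\varepsilon>0$, $\mu_t>0$ and $\theta_{t\gamma(t)}=0$. The other $\theta_{t\gamma}$ and $\rho$ are real parameters. These vectors are linearly independent, so Lemma 2.1 applies.

We first examine the regime $\rho=\varepsilon z$, in which (4) has a simple limit. Fix an order and number the indices accordingly. A group is *open at $t$* if it contains an index smaller than $t$.

**Lemma 4.6.** *Put $\rho=\varepsilon z$, with $z$ fixed. As $\varepsilon\to0$, each $\mathbf L_t$ converges to a matrix $\mathbf L_t^0$. Let $r<t<u$, with $\gamma=\gamma(u)\ne\gamma(t)$.*

*(i) If $r\in\gamma(t)$, then $(\mathbf L_t^0)_{ur}=0$.*

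*(ii) If $\gamma$ is open at $t$, then $(\mathbf L_t^0)_{ur}$ does not depend on $\boldsymbol\mu,\boldsymbol\theta,z$.*

*(iii) If $r\notin\gamma(t)$ and $\gamma$ is not open at $t$, then $(\mathbf L_t^0)_{ur}=0$ unless $\mathbf b_t\in\mathcal H_\gamma$. In that case,*

$$(\mathbf L_t^0)_{ur}=-\frac{z\,\nu_u(t)}{q_{t\gamma}(\boldsymbol\mu)}\sum_{s\in\gamma}\nu_s(t)\,\theta_{s\gamma(r)}\,\langle\mathbf w_{rt},\mathbf b_s\rangle. \tag{7}$$

*Here $\mathbf w_{rt}$ is the component of $\mathbf b_r$ orthogonal to $\mathbf b_t$ and to the $\mathbf b_s$ with $s\in\gamma(r)$, $s>t$.*

*Proof.* Abbreviate $\omega_{ts}$ to $\omega_s$. For every group $\gamma$, put

$$\mathbf v_\gamma=\sum_{s\in\gamma,\ s\ne t}\omega_s\mathbf Q_t\mathbf b_s,\qquad \mathbf p_\gamma=\sum_{s\ne t}\omega_s\theta_{s\gamma}\mathbf Q_t\mathbf b_s-\theta_{t\gamma}\mathbf v_{\gamma(t)} .$$

In (4), we may replace $\mathbf c_s$ by $\mathbf c_s-\mathbf c_t$ for $s\in\gamma(t)$, and every $\mathbf b_s$ by $\mathbf Q_t\mathbf b_s$. Before projecting away from $\mathbf c_t$, the resulting vector has these components:

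- $\mathbf v_\gamma+\varepsilon^2z\mathbf p_\gamma$ along $\mathbf f_\gamma$, for $\gamma\ne\gamma(t)$;
- $O(\varepsilon^2)$ along $\mathbf f_{\gamma(t)}$;
- $\varepsilon\sqrt{\mu_s}\,\omega_s\mathbf Q_t\mathbf b_s$ along $\mathbf g_s$, for $s\ne t$;
- $-\varepsilon\sqrt{\mu_t}\,\mathbf v_{\gamma(t)}$ along $\mathbf g_t$.

Its component along $\mathbf c_t$ is thus $O(\varepsilon^2)$. So the quadratic form (4) equals $\Phi_0+\varepsilon^2\Phi_1+O(\varepsilon^4)$, where

$$\Phi_0=\sum_{\gamma\ne\gamma(t)}\|\mathbf v_\gamma\|^2,$$

$$\Phi_1=\sum_{s\ne t}\mu_s\omega_s^2\|\mathbf Q_t\mathbf b_s\|^2+\mu_t\|\mathbf v_{\gamma(t)}\|^2+2z\sum_{\gamma\ne\gamma(t)}\langle\mathbf v_\gamma,\mathbf p_\gamma\rangle .$$

Let $\mathcal K$ be the kernel of $\Phi_0$ in the space of free variables $(\omega_u)_{u>t}$. By Lemma 4.5(i) and (ii), it is spanned by two kinds of vectors:

- the free coordinate vectors in $\gamma(t)$;
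- one vector $(\nu_s(t))_{s\in\gamma}$ for each group $\gamma\ne\gamma(t)$ that is not open at $t$ and satisfies $\mathbf b_t\in\mathcal H_\gamma$.

The last sum in $\Phi_1$ vanishes on $\mathcal K$, so $\Phi_1$ is positive definite there.

Split the normal equations along $\mathcal K$ and a complement, and divide those along $\mathcal K$ by $\varepsilon^2$. As $\varepsilon\to0$, they converge to an invertible block triangular system. Its solution minimizes $\Phi_0$, and then minimizes $\Phi_1$ among the minimizers of $\Phi_0$.

Minimizing $\Phi_0$ treats the groups other than $\gamma(t)$ separately. In each such group $\gamma'$, it gives

$$\mathbf v_{\gamma'}=\sum_{r\in\gamma',\ r<t}\omega_r\mathbf w_{rt}.$$

In an open group, it determines the free variables from the known variables of that group, independently of the parameters. In a group $\gamma$ that is not open, it makes the variables zero if $\mathbf b_t\notin\mathcal H_\gamma$. Otherwise it leaves $\omega_s=y\,\nu_s(t)$, with $y$ arbitrary.

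The terms of $\Phi_1$ that contain this $y$ are

$$q_{t\gamma}(\boldsymbol\mu)\,y^2+2zy\sum_{\gamma'\ne\gamma(t)}\ \sum_{s\in\gamma}\nu_s(t)\theta_{s\gamma'}\langle\mathbf v_{\gamma'},\mathbf b_s\rangle .$$

Minimizing over $y$ gives (7). No variable of $\gamma(t)$ enters these calculations, which proves (i). ∎

Put $\ell=\lceil n/N\rceil-2$. Call the first extracted index of each group its *leader*. Assign to each leader the number of vertices in the longest increasing chain of leaders, joined by $\to$, that ends there. By Lemma 4.4(ii), fewer than $N$ leaders receive any given number. Every order therefore has a chain of leaders

$$t_0\to t_1\to\dots\to t_{\ell+1},\qquad t_0<t_1<\dots<t_{\ell+1}. \tag{8}$$

Choose one such chain for each order $\tau$. Apply Lemma 4.3 with $(p,q)=(t_0,t_1)$, and write $W_\tau(\varepsilon,\rho)=\omega_{t_\ell t_{\ell+1}}$.

**Lemma 4.7.** *One can choose $\boldsymbol\mu>0$ and $\boldsymbol\theta$ so that, for every order $\tau$, the limit of $W_\tau(\varepsilon,\varepsilon z)$ as $\varepsilon\to0$ is a polynomial in $z$ of degree at least $\ell$.*

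*Proof.* Fix $\tau$, and pass to the limit in (5). The last two members of each sequence lie in different groups. By Lemma 4.6(i), a sequence contributes only if the same is true of all its consecutive members.

Call a factor of the form (7) a *jump* $(t,\gamma)$. All other factors are independent of the parameters. Thus the limit is a polynomial in $z$.

After a sequence jumps into a group, it visits that group and cannot jump into it again. The contribution of a sequence is therefore a polynomial in $\boldsymbol\theta$ multiplied by

$$\prod_{\text{jumps }(t,\gamma)}\frac z{q_{t\gamma}(\boldsymbol\mu)}, \tag{9}$$

where each group occurs at most once.

For fixed $\gamma$, the functions $1$ and $1/q_{t\gamma}$ are linearly independent, since Lemma 4.5(ii) shows that their poles lie on distinct hyperplanes. Different groups involve disjoint sets of variables $\mu_s$. Hence the products (9) for distinct sets of jumps are linearly independent.

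Consider the set of jumps $\{(t_i,\gamma(t_{i+1})):1\le i\le\ell\}$. A sequence with this set contains all the $t_i$. The successor of $t_i$ lies in $\gamma(t_{i+1})$ and is at most $t_{i+1}$. Since $t_{i+1}$ is a leader, this successor equals $t_{i+1}$. So (8) is the only such sequence.

Along (8), we have $\mathbf b_{t_i}\in\mathcal H_{\gamma(t_{i+1})}\setminus\mathcal H_{\gamma(t_{i-1})}$. By Lemma 4.5(ii) and (iii), each of its factors (7) is a nonzero linear form in $\boldsymbol\theta$.

Consequently, the coefficient of $z^\ell$ is a nonzero rational function of $(\boldsymbol\mu,\boldsymbol\theta)$. There are finitely many orders, so one choice with $\boldsymbol\mu>0$ makes all these coefficients nonzero. ∎

**Theorem 4.8.** *For infinitely many $R$, there is a number $k_0(R)$ with the following property. For every $k\ge k_0(R)$, there is a real rank-$R$ tensor $\mathcal T$ of size $R\times J\times K$, with $J\le(\log R)^{17}$ and $K\le2R$, such that:*

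*(i) $\mathbf A$ is orthogonal, the terms have unit norm, and the CP decomposition is essentially unique;*

*(ii) $\kappa\le k$, and hence $\Gamma_0(\mathcal T)\le3k$;*

*(iii) $\Gamma(\mathcal T,\tau)\ge k^{R/(\log R)^{19}}$ for every order $\tau$.*

*Moreover, if $\mathbf E$ is uniformly distributed on the unit sphere, then with probability at least $1-1/k$,*

$$\|\Lambda_\tau\mathbf E\|\ge k^{R/(\log R)^{19}}\quad\text{for all }\tau\text{ simultaneously.}$$

*Proof.* Take $n$ large and $R=nm$, and fix $\boldsymbol\mu,\boldsymbol\theta$ as in Lemma 4.7. The constants below may depend on these choices, but not on $\varepsilon$.

Fix $\tau$. After multiplication by $\|\mathbf c_t\|^2$, the form (4) has coefficients polynomial in $(\varepsilon,\rho)$. Let $V(\varepsilon,\rho)$ be the product, over $t$, of the determinants of these forms restricted to their free variables. By Cramer's rule and (5), $VW_\tau$ is a polynomial.

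The vectors (6) are obtained from those with $\rho=0$ by the invertible linear map

$$\mathbf f_\gamma\mapsto\mathbf f_\gamma,\qquad \mathbf g_t\mapsto\mathbf g_t+\rho\,\mu_t^{-1/2}\sum_\gamma\theta_{t\gamma}\mathbf f_\gamma .$$

This map does not depend on $\varepsilon$. The form (4) is the squared distance to a tangent space of the cone of rank-1 matrices, and the map carries these tangent spaces to one another. It therefore changes (4) by a bounded factor. Hence $V(\varepsilon,\rho)/V(\varepsilon,0)$ lies between two positive constants for $0<\varepsilon\le1$ and $|\rho|\le1$.

It follows that $V=\varepsilon^aV_1$, where $V_1$ is a polynomial with $V_1(0,\rho)\ne0$ for $|\rho|\le1$. By Lemma 4.7, $W_\tau$ is not identically zero. So there are an integer $j$ and a polynomial $U$ with

$$W_\tau(\varepsilon,\rho)=\varepsilon^{-j}\,\frac{U(\varepsilon,\rho)}{V_1(\varepsilon,\rho)},\qquad U(0,\cdot)\not\equiv0 .$$

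The quotient is analytic at $(0,0)$. Its Taylor expansion gives

$$W_\tau(\varepsilon,\varepsilon z)=\sum_{i\ge0}\varepsilon^{i-j}\psi_i(z),\qquad\deg\psi_i\le i .$$

By Lemma 4.7, this has a nonzero limit of degree at least $\ell$. That limit must be $\psi_j$, and so $j\ge\ell$.

Choose $\rho\in[-1,1]$ outside the zeros of the finitely many polynomials $U(0,\cdot)$ arising from all orders. For small $\varepsilon$, we then have $|W_\tau(\varepsilon,\rho)|\ge c_1\varepsilon^{-\ell}$ for every $\tau$. The norms $\lambda_t$ stay between positive constants. Lemma 4.3 thus gives

$$\Gamma(\mathcal T,\tau)\ge c_2\varepsilon^{-\ell}\qquad\text{for every }\tau .$$

By (6), the normalized matrix $\mathbf C$ has bounded norm and smallest singular value at least $c_3\varepsilon$. Lemma 2.1 gives uniqueness and $\kappa\le c_4/\varepsilon$. Take $\varepsilon=c_4/k$. For large $k$, we obtain $\kappa\le k$ and $\Gamma(\mathcal T,\tau)\ge k^{\ell-1}$ for every $\tau$.

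The component of a uniform unit vector $\mathbf E\in\mathbb R^{R\times JK}$ along a fixed direction has absolute value below $k^{-2}$ with probability at most $k^{-2}\sqrt{RJK}$. Apply this to a leading right singular vector of each $\Lambda_\tau$. Except with probability $R!\,k^{-2}\sqrt{RJK}$, which is at most $1/k$ for large $k$, we have $\|\Lambda_\tau\mathbf E\|\ge k^{\ell-3}$ for all $\tau$.

Finally, $n/N=R/(mN)=\Omega(R/\log^{18}R)$ and $J=O(\log^{16}R)$. For large $n$, these give $\ell-3\ge R/(\log R)^{19}$ and $J\le(\log R)^{17}$. ∎

**Remark 3.** The last assertion also covers orders that are random or chosen after inspecting the noisy data. Fix $\mathbf E$ satisfying it. Since there are finitely many orders, for all sufficiently small $\delta>0$, a run of any order on $\mathbf T+\delta\mathbf E$ has error at least $\tfrac12\delta\,k^{R/(\log R)^{19}}$.

## 5. An explicit example with bounded condition number

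Theorem 4.8 requires a large condition number. For a single order, a much smaller configuration can be solved exactly, and a constant condition number suffices.

**Theorem 5.1.** *Let $R\ge6$ be even and $k\ge36$. There is a real, essentially unique, column-wise orthogonal rank-$R$ decomposition with unit-norm terms and $\kappa\le k$, and an order $\tau$, such that*

$$\Gamma(\mathcal T,\tau)\ge(k/36)^{R/2-2}.$$

*Proof.* Put $n=R/2$ and $\varepsilon=6/k\le1/6$. Take orthonormal families $\{\mathbf e_*,\mathbf e_0,\dots,\mathbf e_n\}$ and $\{\mathbf f_{-1},\dots,\mathbf f_n,\mathbf g_1,\dots,\mathbf g_n\}$. For $1\le i\le n$, define two terms by

$$\mathbf b_i=\mathbf e_*+\mathbf e_i,\qquad\mathbf c_i=\mathbf f_i,$$

$$\mathbf b_{i'}=\mathbf e_i-\mathbf e_{i-1},\qquad\mathbf c_{i'}=\mathbf f_i+\varepsilon(\mathbf g_i+\mathbf f_{i-2}).$$

Any two of the vectors $\mathbf b$ have cosine at most $1/2$ in absolute value.

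Before normalization, $\|\mathbf C\|_2\le\sqrt2(1+\varepsilon)\le2$. The $\mathbf g$-coordinates of $\mathbf C\boldsymbol\alpha$ determine the primed entries of $\boldsymbol\alpha$, and the $\mathbf f$-coordinates then determine the others. This gives $\|\boldsymbol\alpha\|\le(2+2\varepsilon)\varepsilon^{-1}\|\mathbf C\boldsymbol\alpha\|$.

The column norms of $\mathbf C$ lie in $[1,1.03]$. After normalization, we thus have $\|\mathbf C\|_2\le2$ and $\sigma_{\min}(\mathbf C)\ge2\varepsilon/5$. Lemma 2.1 gives uniqueness and $\kappa\le6/\varepsilon=k$.

Extract $1,\dots,n$ first, followed by the primed terms. Apply Lemma 4.3 with $(p,q)=(1,2)$. For $2\le t\le n-1$, abbreviate $\omega_{ts}$ to $\omega_s$. The form (4) is

$$\sum_{j\ne t}\big\|\mathbf Q_t(\omega_j\mathbf b_j+\omega_{j'}\mathbf b_{j'}+\varepsilon\omega_{(j+2)'}\mathbf b_{(j+2)'})\big\|^2+\varepsilon^2\sum_j\omega_{j'}^2\|\mathbf Q_t\mathbf b_{j'}\|^2,$$

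where nonexistent terms are omitted.

Let $u=t+1$. Since $\mathbf b_{u'}=\mathbf b_u-\mathbf b_t$, we have

$$\mathbf Q_t\mathbf b_u=\mathbf Q_t\mathbf b_{u'}=\tfrac12\mathbf e_*-\tfrac12\mathbf e_t+\mathbf e_{t+1}.$$

This vector has squared norm $3/2$ and inner product $1/2$ with $\mathbf b_{t-1}$. It is orthogonal to $\mathbf b_{(t-1)'}$ and $\mathbf b_{(t+3)'}$. The terms containing $\omega_u$ or $\omega_{u'}$ are therefore exactly

$$\tfrac32(\omega_u+\omega_{u'})^2+\varepsilon\,\omega_{t-1}\,\omega_{u'}+3\varepsilon^2\omega_{u'}^2 .$$

They are minimized at $\omega_u=-\omega_{u'}=\omega_{t-1}/(6\varepsilon)$. By skew-symmetry,

$$\omega_{t,t+1}=-\frac{\omega_{t-1,t}}{6\varepsilon}.$$

Thus $|\omega_{n-1,n}|=(6\varepsilon)^{-(n-2)}$. All unprimed terms have the same norm, and Lemma 4.3 completes the proof. ∎

For $k=72$, the error doubles at each of these extractions. At $R=110$, the amplification is at least $2^{53}$, while that of the undeflated method is at most $216$. The perturbation responsible only replaces $\mathbf a_2$ by $\mathbf a_2-\delta\mathbf a_1$, and leaves $\mathbf B$ and $\mathbf C$ unchanged.

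## 6. Conclusion

For real tensors with unit-norm terms, we have shown that CAPD with rank truncation can amplify an infinitesimal perturbation by a power of the condition number that is linear in the rank. For infinitely many ranks and sufficiently large condition numbers, the best order reduces the worst-case exponent by at most a polylogarithmic factor.

By Proposition 4.2, recomputing each term on the undeflated subspace, as done in [10] for symmetric tensors, restores a first-order bound of $3\kappa$. Reordering the terms cannot replace this step.

We have not estimated $k_0(R)$. It remains open whether a condition number polynomial in $R$ can force exponential amplification in every order, and whether the logarithmic factor in Theorem 4.8 can be removed.

## References

[1] A. P. da Silva, P. Comon, A. L. F. de Almeida, Combined deflation and alternating projections for column-wise orthogonal canonical polyadic tensor decomposition, preprint hal-01567411 (2016).

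[2] A. S. Lewis, J. Malick, Alternating projections on manifolds, Mathematics of Operations Research 33 (2008) 216–234.

[3] F. Andersson, M. Carlsson, Alternating projections on nontangential manifolds, Constructive Approximation 38 (2013) 489–525.

[4] M. Sørensen, L. De Lathauwer, P. Comon, S. Icart, L. Deneire, Canonical polyadic decomposition with a columnwise orthonormal factor matrix, SIAM Journal on Matrix Analysis and Applications 33 (2012) 1190–1213.

[5] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, M. Telgarsky, Tensor decompositions for learning latent variable models, arXiv:1210.7559.

[6] C. Mu, D. Hsu, D. Goldfarb, Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors, arXiv:1705.10404.

[7] M. Wang, Y. S. Song, Tensor decompositions via two-mode higher-order SVD (HOSVD), arXiv:1612.03839.

[8] J. Kileel, J. M. Pereira, Subspace power method for symmetric tensor decomposition, arXiv:1912.04007.

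[9] K. Wang, J. M. Pereira, J. Kileel, A. Seigal, Multi-subspace power method for decomposing partially symmetric tensors, arXiv:2510.18627.

[10] J. Kileel, T. Klock, J. M. Pereira, Landscape analysis of an improved power method for tensor decomposition, arXiv:2110.15821.

[11] F. Liao, J. L. Kim, C. Barnum, A. Kyrillidis, On the error-propagation of inexact Hotelling's deflation for principal component analysis, arXiv:2310.04283.

[12] C. Beltrán, P. Breiding, N. Vannieuwenhoven, Pencil-based algorithms for tensor rank decomposition are not stable, arXiv:1807.04159.

[13] J. Demmel, I. Dumitriu, O. Holtz, Fast linear algebra is stable, Numerische Mathematik 108 (2007) 59–91.

[14] J. B. Kruskal, Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics, Linear Algebra and its Applications 18 (1977) 95–138.

[15] R. A. Horn, C. R. Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.

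[16] P. Erdős, L. Moser, On the representation of directed graphs as unions of orderings, Publications of the Mathematical Institute of the Hungarian Academy of Sciences 9 (1964) 125–132.

[17] A. Siegel, On universal classes of extremely random constant-time hash functions, SIAM Journal on Computing 33 (2004) 505–543.
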